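\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{trace}
\newcommand{\UCB}{\textup{UCB}}
\newcommand{\eval}{\textup{eval}}
\newcommand{\Oracle}{\texttt{Oracle}}

\title{A Short Regret Analysis of Multi-Agent Coverage Control\\ with Transient Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret bound of Zhang, Ma and Li for MAC-DT, an algorithm that learns to cover an unknown density while paying for the time its agents spend in transit. The proof has two lemmas. A product of sample counts bounds the number of transient steps, and one matrix inequality bounds the regret of every other step. We keep the original constants and remove one additive term. When several agents sample the same vertex at once, we count each of their samples. An example shows that the bound is false if such samples are counted only once.
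\end{abstract}

\noindent\textbf{Keywords:} coverage control, Gaussian process bandits, doubling trick, regret analysis

\section{Introduction}

Multi-agent coverage control (MAC) asks a team of mobile agents to position themselves so that their sensors capture as much of a density as possible. Early work takes the density as given \citep{cortes}. Later work models it as a Gaussian process (GP), learns it from noisy samples, and measures performance by regret \citep{wei,prajapat}. Physical agents also lose reward while they travel. \citet{zml} proposed the algorithm MAC-DT and stated an $\widetilde O(\sqrt T)$ bound on its approximated regret, travel included.

Most of their analysis deals with one difficulty: the algorithm freezes its posterior for a whole episode, so it acts on outdated variances. They handle this through a chain of nine lemmas. The chain introduces a second GP with diagonal covariance, compares Schur complements, bounds the top eigenvalue of each episode's covariance matrix, and uses eigenvalue interlacing and an entropy decomposition over episodes. We are not aware of another proof of their theorem.

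\paragraph{Our contribution:}
We prove the theorem without that chain. The posterior precision matrix is an affine function of the sample counts. Hence, while no count has more than quadrupled, the frozen variances are at most four times the current ones, and the current ones are bounded by a telescoping sum (Lemma~\ref{lem:optimism}). The remaining steps are counted together with the travel steps, using one product of sample counts (Lemma~\ref{lem:switch}). No lemma of \citet{zml} is used. The whole proof is in Section~\ref{sec:proof}, and the appendix serves only to justify our counting convention.

\paragraph{Other related works}
The ingredients are familiar. The confidence intervals and the information gain come from \citet{srinivas}, and the inequality between trace and log-determinant appears in \citet{hazan}. Comparing frozen and current confidence widths is the idea behind the rarely switching algorithm of \citet{abbasi}, which \citet{calandriello} carry over to GPs. Setting aside the few rounds in which the precision jumps is done by \citet{wang} and \citet{chan} for linear bandits; the ``doubling rounds'' of the latter are the closest precedent for our decomposition. \citet{takeno} make a related split for parallel GP bandits. Their count of exceptional rounds grows with the delay, which in MAC-DT can be of order $T$. Episodes that end when a count doubles are analyzed by \citet{jaksch}, and with travel costs on graphs by \citet{zjl} and \citet{pzl}. Our part is to arrange these ideas so that both halves of the proof are read directly from the sample counts.

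\section{Problem Setup and Preliminaries}

\subsection{Multi-agent Coverage Control}

We use the model of \citet{zml}. There are $N$ agents on a finite directed graph with vertex set $V$ and diameter $1\le D<\infty$. In one step an agent may follow an edge or wait. From position $v$, agent $i$ covers a nonempty set $s_i(v)\subseteq V$ of at most $K$ vertices. We write $s_{i,t}$ for the set it covers at time $t$, and $s_t=\bigcup_i s_{i,t}$. For a reward map $w\ge0$, put $\|w(s)\|_1=\sum_{v\in s}w(v)$, and let $s^\star$ maximize this over the \emph{feasible} sets $s=\bigcup_i s_i(v_i)$, $v_i\in V$. For $\alpha\in(0,1]$, the $\alpha$-approximated regret is
\[
R^\alpha(T)=\sum_{t=1}^T r_t,\qquad r_t=\alpha\|w(s^\star)\|_1-\|w(s_t)\|_1 .
\]
At time $t$, each agent $i$ picks a vertex $v^\eval_{i,t}\in s_{i,t}$ and observes its reward with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The number of samples of $v$ up to time $t$ is
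\begin{equation}\label{eq:count}
n_v(t)=\#\{(i,\tau):\ \tau\le t,\ v^\eval_{i,\tau}=v\},\qquad\text{so that}\quad \textstyle\sum_v n_v(t)=Nt .
\end{equation}
Remark~\ref{rmk:count} discusses simultaneous samples of one vertex.

\subsection{Gaussian Processes}

The prior on $w$ is a GP with mean $\mu$ and covariance $\kappa$, possibly singular.\footnote{Like \citet{zml}, we use both a Gaussian prior and the assumption $w\ge0$. To be precise, probabilities are computed under the Gaussian model, and $w\ge 0$ is a hypothesis on the realized map.} The maximum information gain from $m$ noisy samples $Y(s)$ is
\[
\gamma_m=\max_{s\in V^m} I(Y(s);w)=\max_{s\in V^m}\tfrac12\ln\det\big(I+\sigma^{-2}\kappa(s,s)\big),
\]
which is nondecreasing in $m$.

We work in the weight-space view \citep[Section~2.1]{rw}. Choose vectors $\phi_v\in\mathbb R^{|V|}$ with $\kappa(u,v)=\phi_u^\top\phi_v$, so that $w(v)=\mu(v)+\phi_v^\top z$ with $z\sim\mathcal N(0,I)$. By Bayes' rule, the posterior of $z$ after time $t$ is Gaussian with precision matrix
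\begin{equation}\label{eq:A}
A_t=I+\sigma^{-2}\sum_{v\in V}n_v(t)\,\phi_v\phi_v^\top .
\end{equation}
This remains true when the sample points and the stopping time $t$ are chosen from past observations, since those choices add no factor depending on $z$ to the likelihood. The posterior variance of $w(v)$ is therefore $\phi_v^\top A_t^{-1}\phi_v$. Applying $\det(I+XX^\top)=\det(I+X^\top X)$ to the matrix $X$ with columns $\phi_{v^\eval_{i,t}}/\sigma$, for $i\le N$ and $t\le T$, gives
\begin{equation}\label{eq:gamma}
\ln\det A_T\le 2\gamma_{NT}.
\end{equation}

\section{Algorithm Design}

We recall MAC-DT \citep[Algorithm~1]{zml}. It relies on an approximate solver for the coverage problem with known rewards.

\begin{defi}[$\alpha$-approximated oracle]
Given a map $f\ge0$, such an $\Oracle$ returns one destination per agent. The set $s$ covered from these destinations satisfies $\|f(s)\|_1\ge\alpha\|f(s')\|_1$ for all feasible $s'$.
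\end{defi}

The algorithm runs in episodes $e=1,2,\dots$, which begin at times $1=t_1<t_2<\cdots$.

\paragraph{Upper Confidence Bound Construction.}
Let $\mu^{(e-1)}$ and $\sigma^{(e-1)}$ be the posterior mean and standard deviation of $w$ given all samples before time $t_e$. Set $w^{(e)}_\UCB=\mu^{(e-1)}+\beta^{(e)}\sigma^{(e-1)}$.

\paragraph{Destination Selection and Path Planning.}
The agents take shortest paths to $\Oracle(w^{(e)}_\UCB)$ and wait there. Thus all of them are at their destinations at every step $t\ge t_e+D$ of the episode.

\paragraph{Sample Selection.}
At each step, agent $i$ samples $v^\eval_{i,t}\in\argmax_{v\in s_{i,t}}\sigma^{(e-1)}(v)$.

\paragraph{The Doubling Trick.}
The last step of the episode is the first $t\ge t_e$ at which $n_v(t)\ge\max\{2n_v(t_e-1),1\}$ for some $v$, whether or not the agents have arrived.

\section{Main Result}

\begin{theorem}\label{thm:main}
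Let $\delta\in(0,1)$. Run MAC-DT with an $\alpha$-approximated oracle and $\beta^{(e)}=\sqrt{2\ln(|V|\pi^2e^2/6\delta)}$ in episode $e$, and put $B=\max_v\big(\mu(v)+\beta^{(1)}\sqrt{\kappa(v,v)}\big)$. With probability at least $1-\delta$, the following holds: if $w\ge0$, then for all $T\ge1$,
\begin{equation}\label{eq:main}
R^\alpha(T)\le
\underbrace{8\sigma\sqrt{\gamma_{NT}K|V|T\ln(|V|\pi^2T^2/6\delta)}}_{\textup{Part I}}
+\underbrace{NDK|V|B\,(\log_2T+2)}_{\textup{Part II}} .
\end{equation}
\end{theorem}

\begin{rmk}[Comparison with the original bound]
With $L=\ln(2|V|\pi^2T^2/3\delta)$, the main theorem of \citet{zml} bounds the regret by
\begin{equation}\label{eq:original}
8\sigma\sqrt{\gamma_{2NT}K|V|TL}+NDK|V|B\,(\log_2T+2)+2|V|\sqrt{2NKL\max_v\kappa(v,v)} .
\end{equation}
(They write $\log T$ in the middle term. It arises there from inverting a power of two, so its base is two.) Theorem~\ref{thm:main} implies this bound term by term, and does not need the third term. In the original proof that term pays for first visits to vertices, and a factor of order $\sqrt T$ is dropped in deriving it. Below, first visits are paid for within Part~II, so this step does not arise.
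\end{rmk}

\begin{rmk}[Simultaneous samples]\label{rmk:count}
\citet{zml} describe $n_v(t)$ as the number of times $v$ has been sampled, which is \eqref{eq:count}. Their formula for it, however, adds at most one per time step. The two agree when the agents sample distinct vertices. When they differ, the original proof implicitly needs one sample per agent, since it lets each sample account for only $K$ covered vertices. This need is real: Appendix~\ref{app:example} shows that \eqref{eq:original} is false for the once-per-step counter. If one nevertheless merges simultaneous samples of a vertex into a single sample, and at most $\rho$ agents ever share a sample point, the proof below gives \eqref{eq:main} with Part~I multiplied by $\sqrt\rho$. The only changes are that $\sum_vn_v(T)\le NT$, and that the equality in \eqref{eq:key} becomes an inequality with an extra factor $\rho$.
\end{rmk}

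\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Regret Decomposition}
The \emph{clean event} is that $|w(v)-\mu^{(e-1)}(v)|\le\beta^{(e)}\sigma^{(e-1)}(v)$ for all $v$ and $e$. Given the history before episode $e$, the value $w(v)$ is Gaussian with mean $\mu^{(e-1)}(v)$ and standard deviation $\sigma^{(e-1)}(v)$. A standard normal $Z$ satisfies $\mathbb P(|Z|>b)\le\exp(-b^2/2)$ for $b\ge0$. So the clean event fails with probability at most
\[
\sum_{e\ge1}|V|\cdot\frac{6\delta}{|V|\pi^2e^2}=\delta .
\]
From now on we assume the clean event and $w\ge0$, and we fix $T$. The rest of the argument is deterministic.

Call step $t$ of episode $e$ a \emph{jump} if $n_v(t)>4n_v(t_e-1)$ for some $v$. A jump triggers the doubling trick, so it is the last step of its episode. Call step $t$ \emph{transient} if it is a jump or if $t<t_e+D$, and \emph{steady} otherwise. Borrowing the names used by \citet{zml}, we split the regret as
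\[
R^\alpha(T)=\underbrace{\sum_{t\le T\text{ transient}}r_t}_{\text{Destination Switch}}
+\underbrace{\sum_{t\le T\text{ steady}}r_t}_{\text{Price of Optimism}} .
\]
The theorem is the sum of the next two lemmas.

\paragraph{Bound the destination switch}
Transient steps are rare, because each episode and each jump doubles a product of counts that grows only polynomially in $T$.

\begin{lemma}\label{lem:switch}
The destination switch is at most $NDK|V|B(\log_2T+2)$.
\end{lemma}

\begin{proof}
Suppose that by time $T$, exactly $E$ episodes have begun and $J$ jumps have occurred. The first episode is the single step $t=1$, which is a jump. Hence the number of transient steps is at most $D(E-1)+J\le D(E-1+J)$. Consider
\[
\Phi(t)=\prod_{v\in V}\max\{4n_v(t),1\},\qquad \Phi(0)=1 .
\]
No factor ever decreases. Over a completed episode some factor at least doubles, and if the episode ends in a jump, some factor at least quadruples. Therefore $\Phi(T)\ge 2^{E-1+J}$.

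For every integer $n\ge0$ we have $\ln\max\{4n,1\}\le\ln(4T)-1+n/T$. For $n\ge1$ this is $\ln x\le x-1$ at $x=n/T$, and for $n=0$ it is $\ln(4T)\ge1$. Summing over the vertices gives
\[
\ln\Phi(T)\le|V|\big(\ln(4T)-1\big)+N\le\max\{N,|V|\}\ln(4T).
\]
So at most $D\max\{N,|V|\}\log_2(4T)$ steps are transient. The clean event for $e=1$ gives $0\le w\le B$, so every step has $r_t\le|s^\star|B\le\min\{N,|V|\}KB$. Multiplying these two bounds proves the lemma.
\end{proof}

\paragraph{Bound the price of optimism}
At a steady step, the regret is controlled by the information gained in that same step.

\begin{lemma}\label{lem:optimism}
The price of optimism is at most $4\sigma\beta^{(T)}\sqrt{2\gamma_{NT}K|V|T}$, which equals Part~I.
\end{lemma}

\begin{proof}
Put $\Delta_t=\ln\det A_t-\ln\det A_{t-1}\ge0$. Let $t\le T$ be a steady step of episode $e$, and abbreviate $u_i=v^\eval_{i,t}$. Since $t$ is not a jump, \eqref{eq:A} gives $A_t\preceq4A_{t_e-1}$, that is, $A_{t_e-1}^{-1}\preceq4A_t^{-1}$. As $A_t-A_{t-1}=\sigma^{-2}\sum_i\phi_{u_i}\phi_{u_i}^\top$, we obtain
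\begin{equation}\label{eq:key}
\sum_{i=1}^N\sigma^{(e-1)}(u_i)^2
\le4\sum_{i=1}^N\phi_{u_i}^\top A_t^{-1}\phi_{u_i}
=4\sigma^2\tr\big(I-A_t^{-1}A_{t-1}\big)
\le4\sigma^2\Delta_t .
\end{equation}
The last inequality is $1-\lambda\le-\ln\lambda$, summed over the eigenvalues of $A_t^{-1}A_{t-1}$, which are positive.

Since $t\ge t_e+D$, the agents are at their destinations. The clean event and the oracle then give
\[
\alpha\|w(s^\star)\|_1\le\alpha\|w^{(e)}_\UCB(s^\star)\|_1\le\|w^{(e)}_\UCB(s_t)\|_1
\le\|w(s_t)\|_1+2\beta^{(e)}\sum_{v\in s_t}\sigma^{(e-1)}(v).
\]
Each agent covers at most $K$ vertices and samples the most uncertain one. By Cauchy--Schwarz and \eqref{eq:key},
\[
\Big(\sum_{v\in s_t}\sigma^{(e-1)}(v)\Big)^2\le|V|\sum_{v\in s_t}\sigma^{(e-1)}(v)^2
\le K|V|\sum_{i=1}^N\sigma^{(e-1)}(u_i)^2\le4\sigma^2K|V|\Delta_t .
\]
As $e\le T$, it follows that $r_t\le4\sigma\beta^{(T)}\sqrt{K|V|\Delta_t}$. Finally, Cauchy--Schwarz and \eqref{eq:gamma} give
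\[
\sum_{t=1}^T\sqrt{\Delta_t}\le\sqrt{T\ln\det A_T}\le\sqrt{2T\gamma_{NT}} .\qedhere
\]
\end{proof}

\section{Conclusion and Future Works}

The regret bound for MAC-DT follows from two monotone functions of the sample counts. The product $\Phi$ pays for travel and jumps, and $\ln\det A_t$ pays for all other steps. The argument uses counts shared by all agents and a fixed bound $D$ on travel time. It therefore does not cover decentralized variants or the safety-constrained variant of \citet{zml}, and extending it to these is a natural next step.

\appendix
\section{Why Simultaneous Samples Must Be Counted}\label{app:example}

This appendix supports Remark~\ref{rmk:count} and is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
Fix $\delta\in(0,1)$. Suppose the doubling trick uses, in place of $n_v(t)$, the number $\bar n_v(t)$ of steps up to $t$ at which some agent sampled $v$. There are instances with $\alpha=1$, $T=N^2$ and $N\to\infty$ on which, with probability tending to one, $w\ge0$ and the regret exceeds \eqref{eq:original}. This holds whether the posterior uses all the simultaneous samples of a vertex or only one of them.
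\end{proposition}

\begin{proof}
\emph{The instance.} Let $N$ be a large power of two, $T=N^2=2^k$ and $\sigma^2=T\sqrt N$. Take the complete graph on $V=\{h\}\cup\{x_i,y_i:2\le i\le N\}$. Agent $1$ always covers $\{h\}$. Agent $i\ge2$ starts at $x_i$; it covers $\{y_i,h\}$ from $y_i$, and $\{x_i\}$ from anywhere else. Thus $D=1$ and $K=2$. With $\xi\sim\mathcal N(0,1)$ and $\theta=\frac12(\beta^{(k)}+\beta^{(k+1)})=\Theta(\sqrt{\ln N})$, set
\[
w(x_i)=2\theta,\qquad w(y_i)=\theta+\xi,\qquad w(h)=2(\theta+\xi).
\]
Given $f$, the oracle sends agent $i\ge2$ to $y_i$ if $f(y_i)>f(x_i)$, and to $x_i$ otherwise. It is exact because $h$ is always covered.

\emph{The trajectory.} Given the first $t\le T$ samples of agent $1$, the variable $\xi$ has variance $\tau_t^2=(1+4t/\sigma^2)^{-1}$. Its conditional mean $\xi_t$ satisfies $\mathbb E\xi_t^2=1-\tau_t^2\le4/\sqrt N$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ we have $|\xi|\le\theta/2$ and $|\xi_t|\le N^{-1/8}$ for all $t\in\{0,1,2,4,\dots,T/2\}$. Assume this event, on which $w\ge0$.

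As long as every agent $i\ge2$ stays at $x_i$, episode $e$ ends at time $2^{e-1}$, and only agent $1$ collects information about $\xi$. In that case, for $e\le k+1$ and $t=t_e-1$,
\[
w^{(e)}_\UCB(y_i)-w^{(e)}_\UCB(x_i)=\xi_t+\beta^{(e)}\tau_t-\theta=\beta^{(e)}-\theta+O(N^{-1/8}).
\]
Now $|\beta^{(e)}-\theta|\ge\frac12(\beta^{(k+1)}-\beta^{(k)})=\ln(1+1/k)/\theta=\Theta((\ln N)^{-3/2})$. So for large $N$ the difference above is negative for $e\le k$ and positive for $e=k+1$. By induction, each agent $i\ge 2$ stays at $x_i$ until time $T/2$ and is then sent to $y_i$. There it samples $h$, whose posterior standard deviation is twice that of $y_i$. During this episode $\bar n_{y_i}(t)=0$, $\bar n_{x_i}(t)\le T/2+1$ and $\bar n_h(t)=t$, so the episode lasts until time $T$.

\emph{The regret.} Each of the last $T/2-1$ steps has regret $(N-1)(\theta-\xi)\ge(N-1)\theta/2$, and no step has negative regret. Hence $R^1(T)=\Omega(NT)$. On the other hand, $\gamma_{2NT}=\frac12\ln(1+8\sqrt N)$, $L=O(\ln N)$ and $B=O(\sqrt{\ln N})$. The first term of \eqref{eq:original} is thus $O(N^{3/4}T\ln N)$, and the other two are $O(T(\ln N)^{3/2})$. Their sum is $o(NT)$.
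\end{proof}

\begin{thebibliography}{15}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Calandriello et~al.(2022)]{calandriello}
D.~Calandriello, L.~Carratino, A.~Lazaric, M.~Valko, and L.~Rosasco.
Scaling Gaussian process optimization by evaluating a few unique candidates multiple times.
arXiv:2201.12909, 2022.

\bibitem[Chan et~al.(2021)]{chan}
J.~Chan, A.~Pacchiano, N.~Tripuraneni, Y.~S. Song, P.~Bartlett, and M.~I. Jordan.
Parallelizing contextual bandits.
arXiv:2105.10590, 2021.

\bibitem[Cort\'es et~al.(2004)]{cortes}
J.~Cort\'es, S.~Mart\'inez, T.~Karatas, and F.~Bullo.
Coverage control for mobile sensing networks.
\emph{IEEE Transactions on Robotics and Automation}, 20(2):243--255, 2004.

\bibitem[Hazan et~al.(2007)]{hazan}
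E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Jaksch et~al.(2010)]{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning.
\emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Paschalidis et~al.(2024)]{pzl}
P.~Paschalidis, R.~Zhang, and N.~Li.
Cooperative multi-agent graph bandits: UCB algorithm and regret analysis.
arXiv:2401.10383, 2024.

\bibitem[Prajapat et~al.(2022)]{prajapat}
M.~Prajapat, M.~Turchetta, M.~Zeilinger, and A.~Krause.
Near-optimal multi-agent learning for safe coverage control.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Rasmussen and Williams(2006)]{rw}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[Srinivas et~al.(2010)]{srinivas}
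N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design.
In \emph{International Conference on Machine Learning}, 2010.

\bibitem[Takeno and Iwazaki(2026)]{takeno}
S.~Takeno and S.~Iwazaki.
Improved regret analysis for parallel Gaussian process bandit optimization.
arXiv:2608.16492, 2026.

\bibitem[Wang et~al.(2019)]{wang}
Y.~Wang, J.~Hu, X.~Chen, and L.~Wang.
Distributed bandit learning: Near-optimal regret with efficient communication.
arXiv:1904.06309, 2019.

\bibitem[Wei et~al.(2021)]{wei}
L.~Wei, A.~McDonald, and V.~Srivastava.
Multi-robot Gaussian process estimation and coverage: Deterministic sequencing algorithm and regret analysis.
In \emph{IEEE International Conference on Robotics and Automation}, pages 9080--9085, 2021.

\bibitem[Zhang et~al.(2024)]{zml}
R.~Zhang, H.~Ma, and N.~Li.
Multi-agent coverage control with transient behavior consideration.
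In \emph{Learning for Dynamics and Control}, PMLR 242:1464--1476, 2024. Full version: arXiv:2404.05995.

\bibitem[Zhang et~al.(2023)]{zjl}
T.~Zhang, K.~Johansson, and N.~Li.
Multi-armed bandit learning on a graph.
In \emph{Conference on Information Sciences and Systems}, 2023.

\end{thebibliography}
\end{document}
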